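# The Price of Logarithmic Exploration in Bandit Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification of the $m$ best among $K\ge 3$ Bernoulli arms, with $K$ fixed and the budget $n$ growing. Kaufmann and Kalyanakrishnan (2013) observed, without a guarantee, that KL-LUCB with exploration rate $\log t$ beat fixed-budget algorithms that have exponential error bounds. We show that with rate $\alpha\log t$, on every instance with means in $(0,1)$ and a unique answer, the error probability is at least of order $n^{-\alpha\rho}$ for an explicit $\rho$. This exponent is exact outside a set of budgets of density zero, and that exception cannot be dropped.

When the means are drawn from a positive continuous density, the same algorithm is asymptotically optimal among all algorithms, constant included. This holds for the error probability exactly when $\alpha\ge1/2$, and for the simple regret exactly when $\alpha\ge1$. Any algorithm whose error is exponentially small on all instances misses both optimal constants. We also find the tail exponent of the stopping time of KL-LUCB, for zero tolerance and small $\delta$.

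**Keywords:** multi-armed bandits, subset selection, KL-LUCB, lower bounds, Bayes risk.

## 1. Introduction

A bandit has $K\ge3$ arms, and arm $a$ yields independent Bernoulli rewards with unknown mean $p_a\in(0,1)$. Fix $1\le m<K$. For the analysis we sort the arms so that $p_1\ge\dots\ge p_K$. We call $p$ an *instance* if $p_m>p_{m+1}$; other ties are allowed. The arms of $\mathcal S^*=\{1,\dots,m\}$ are *good*, and the others are *bad*.

In the fixed-budget problem Explore-$m$-FB, an algorithm takes at most $n$ samples and returns a set $\mathcal S_n$ of $m$ arms. Its error probability and simple regret are
$$e_n(p)=\mathbb P(\mathcal S_n\ne\mathcal S^*),\qquad r_n(p)=\mathbb E\Big[\sum_{a\in\mathcal S^*}p_a-\sum_{a\in\mathcal S_n}p_a\Big].$$

Kaufmann and Kalyanakrishnan (2013), henceforth KK, obtained KL-LUCB by putting KL confidence intervals into the LUCB algorithm of Kalyanakrishnan et al. (2012). Their fixed-budget version, KL-LUCB-E, is given a complexity $H^*$ built from Chernoff information. Its error is at most $\exp(-n/(2H^*))$ up to a polynomial factor. In their experiment, however, a heuristic with exploration rate $\log t$ did better than both KL-LUCB-E and the SAR algorithm of Bubeck et al. (2013). This raises two questions. Can an exponential guarantee be extended to the heuristic? If not, can another algorithm combine its efficiency with such a guarantee?

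Our first contribution is a sharp negative answer to the first question. With rate $\alpha\log t$, the error is polynomial on every instance, and we identify its exponent for almost all budgets. The same analysis gives the tail of the stopping time in the PAC setting with zero tolerance and small $\delta$. KK bound the expected stopping time for $\alpha>2$. We show that the threshold for it to be finite on all instances is $\alpha=1$.

Our second contribution concerns random instances, which KK also use in their experiments. We prove an asymptotic lower bound on the average risk of every algorithm, and show that the heuristic attains it without knowing the prior or the budget. For uniformly distributed means, the optimal simple regret is
$$\frac{m(K-m)}{(K+1)\,n}\,(1+o(1)),$$
and $\log t$ is the smallest rate of the form $\alpha\log t$ that achieves it. The lower bound is strict for every algorithm with exponentially small error on all instances. In this sense the second question also has a negative answer.

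Section 2 introduces the relevant quantities and discusses earlier work, and Section 3 describes the algorithms. Fixed instances are treated in Section 4 and random instances in Section 5.

## 2. Complexity measures for logarithmic exploration

For best-arm identification with fixed confidence, the optimal sample complexity as $\delta\to0$ is known (Garivier and Kaufmann, 2016). Fixed-budget theory has concentrated on exponential rates (Carpentier and Locatelli, 2016; Komiyama et al., 2022), for which no algorithm is best on all instances (Degenne, 2023; Goldberger, 2026). Jun and Nowak (2016) analyze a different anytime LUCB, which raises its confidence level whenever the stopping condition is met. Bubeck et al. (2011) show that logarithmic cumulative regret forces polynomial error. Their bound does not give a polynomial rate here, because LUCB has linear cumulative regret.

**Fixed instances.** For $y<p$ and for $y>p$ respectively, let
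$$\rho^-(p,y)=\frac{\log(1-p)}{\log(1-y)},\qquad \rho^+(p,y)=\frac{\log p}{\log y}.$$
Both exceed 1. An initial run of zeros keeps the upper confidence bound of an arm below $y$, at exploration level $b$, with probability about $e^{-b\rho^-(p,y)}$.

This mechanism is known from regret minimization. It goes back to Audibert et al. (2009), and Fan and Glynn (2025) derive from it the exact regret tail of KL-UCB, in which such ratios appear. Subset selection adds two features: arms can be hidden on both sides of the boundary, and an error can be transient. The exponent turns out to be
$$\rho(p)=\min\Big\{\rho^-(p_m,p_{m+2}),\ \ \rho^+(p_{m+1},p_{m-1}),\ \ \rho^-(p_{m-1},p_{m+1})+\rho^+(p_{m+2},p_m)\Big\},\tag{1}$$
where terms that involve a nonexistent arm are omitted. It is finite because $K\ge3$.

For the stopping time we need
$$\rho_{\rm tie}(p)=\min_y\Big\{\sum_{a\ge m:\,p_a>y}\rho^-(p_a,y)+\sum_{a\le m+1:\,p_a<y}\rho^+(p_a,y)\Big\}.\tag{2}$$
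Here $y$ ranges over the means shared by at least two arms, and $\rho_{\rm tie}=\infty$ if there is none. Balagopalan et al. (2025) show that some identification algorithms can fail to stop, and design others with exponential tails. For the exploration rate of KK, we know only of upper bounds on the tail.

**Random instances.** Let the unsorted vector of means have a positive continuous density $f$ on $[0,1]^K$. Write $\bar e_n=\int e_nf$ and $\bar r_n=\int r_nf$. Let $\mathcal T$ be the set of $q\in(0,1)^K$ whose $m$-th and $(m+1)$-th largest coordinates share a value $x$, with no other tie. Let $dq$ be Lebesgue measure on the $K-1$ free coordinates, and set
$$\sigma(q)=\sqrt{x(1-x)},\qquad M_j=2\int_{\mathcal T}\sigma(q)^jf(q)\,dq .$$
For the uniform prior,
$$M_j=\frac{K!}{(m-1)!\,(K-m-1)!}\int_0^1(1-x)^{m-1+j/2}x^{K-m-1+j/2}dx,\qquad M_2=\frac{m(K-m)}{K+1}.$$

The closest earlier results are for $m=1$. Komiyama et al. (2021) determine the optimal $\bar r_n$ up to a constant factor, and Kato (2025) gives matching constants for a two-stage design that knows the budget. Zhu and Qiu (2024) bound the Bayesian error of a UCB rule. Komiyama (2022) shows that the exact Bayes policy for Gaussian arms can have polynomial simple regret on a fixed instance. Theorem 3 below rules out exponential error on all instances for *every* asymptotically Bayes-optimal algorithm.

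## 3. Algorithms based on KL confidence intervals

Let $d(x,y)$ be the KL-divergence between Bernoulli distributions, and $\hat p_{a,s}$ the mean of the first $s$ rewards of arm $a$. Let $U^b_{a,s}$ and $L^b_{a,s}$ be the largest and smallest $y$ with $s\,d(\hat p_{a,s},y)\le b$. For $b>0$ and $y\in(0,1)$,
$$U^b_{a,s}\le y\iff \hat p_{a,s}\le y\ \text{ and }\ s\,d(\hat p_{a,s},y)\ge b.\tag{3}$$

**The sampling rule.** Fix a nondecreasing exploration rate $\beta$, and draw each arm once. At round $t=1,2,\dots$, arm $a$ has $N_a(t)\le t$ samples, an empirical mean $\hat p_a(t)$, and bounds $U_a(t),L_a(t)$ computed with $b=\beta(t)$. Let $J(t)$ consist of the $m$ arms with the highest empirical means. The rule draws
$$u_t\in\operatorname*{argmax}_{a\notin J(t)}U_a(t)\qquad\text{and}\qquad l_t\in\operatorname*{argmin}_{a\in J(t)}L_a(t).$$
Ties are broken arbitrarily. Flipping all rewards and replacing $m$ by $K-m$ exchanges the roles of $U$ and $L$. We call the resulting statements *mirror images*.

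**Fixed budget.** KL-LUCB$(\alpha)$ uses $\beta(t)=\alpha\log t$ and returns $J(T)$, where $T=\lfloor(n-K)/2\rfloor+1$. The heuristic of KK is the case $\alpha=1$.

**Fixed confidence.** With zero tolerance, the algorithm of KK stops at the first round $\tau\ge 2$ at which $U_{u_t}(t)\le L_{l_t}(t)$. Its rate is
$$\beta(t)=\log\frac{k_1Kt^\alpha}{\delta}+\log\log\frac{k_1Kt^\alpha}{\delta}.\tag{4}$$

**Two competitors.** KL-LUCB-E applies this stopping rule with a constant rate $b\le n/(2H^*)$, and returns the current $J(t)$ when it stops or runs out of samples. Here $H^*=\min_{c\in[p_{m+1},p_m]}\sum_a1/d^*(p_a,c)$, and $d^*$ is the Chernoff information. SAR samples uniformly in phases. It draws no arm more than $n/(2\lambda_K)+1$ times, where $\lambda_K=\frac12+\sum_{i=2}^K\frac1i$.

## 4. Analysis of KL-LUCB on a fixed instance

### 4.1. A concentration result for hidden arms

To obtain bounds that are uniform near 0 and 1, we measure distances through $\varphi(x)=\arcsin\sqrt x$, and write $\varphi_a=\varphi(p_a)$. We have $|x-y|\le|\varphi(x)-\varphi(y)|$. By Jensen's inequality,
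$$d(x,y)\ge-2\log\cos\big(\varphi(x)-\varphi(y)\big)\ge\big(\varphi(x)-\varphi(y)\big)^2.\tag{5}$$

**Lemma 1.** *Let $0<y<c<1$, $g=\varphi(c)-\varphi(y)$ and $1\le B\le b\,\rho^-(c,y)$. Put*
$$\Theta(B,g)=e\big(1+8\sqrt B\log(2/g)\big)e^{-B}.$$

*(i) If $p_a\ge c$, then $\mathbb P(\exists s:\ U^b_{a,s}\le y)\le\Theta(B,g)$.*

*(ii) For any $p_a$, $\mathbb P(\exists s\le s':\ U^b_{a,s}\le y,\ \hat p_{a,s'}\ge c)\le\Theta(B,g)$.*

*Moreover, $\rho^-(c,y)\ge1+2g/\pi$.*

The proof is in Appendix A. We call the event in (ii), or its mirror image, a *crossing from $y$ to $c$*. The prefactor grows like $\sqrt B$ rather than $B$, which will settle the critical values of $\alpha$ in Section 5.

Call round $t$ *$\nu$-settled* if both $u_t$ and $l_t$ have more than $\nu$ samples.

**Lemma 2.** *(a) At most $K\nu$ rounds are not $\nu$-settled.*

*(b) Suppose $\beta(T)\le A\log T$, and let $w(s)=2\sqrt{A\log T/s}$. There is an event $\Omega_T$ of probability at least $1-2KT^{1-A}$ on which, for all $a$ and $t\le T$, the numbers $\varphi(\hat p_a(t))$, $\varphi(U_a(t))$ and $\varphi(L_a(t))$ are within $w(N_a(t))$ of $\varphi_a$.*

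**Proof.** An arm is drawn at most $\nu$ times while its count is at most $\nu$, which gives (a). For (b), let $\Omega_T$ be the event that $s\,d(\hat p_{a,s},p_a)\le A\log T$ for all $a$ and $s\le T$. Apply Chernoff's bound, a union bound and (5). ∎

### 4.2. Exact exponents and discussion

**Theorem 1.** *For every instance $p$ and every $\alpha>0$, there is $c>0$ such that KL-LUCB$(\alpha)$ satisfies*
$$e_n(p)\ge c\,n^{-\alpha\rho(p)}\quad\text{for all large }n.$$
*Conversely, $e_n(p)\le n^{-\alpha\rho(p)+o(1)}$ as $n\to\infty$ outside a set of integers of density zero, which depends on $p$ and $\alpha$.*

**Theorem 2.** *For every instance $p$, every $\alpha>0$ and $k_1\ge1$, and every sufficiently small $\delta$, KL-LUCB with zero tolerance and rate (4) satisfies*
$$\lim_{T\to\infty}\frac{-\log\mathbb P(\tau>T)}{\log T}=\alpha\,\rho_{\rm tie}(p).$$

**Consequences for the heuristic.** Uniform sampling has exponentially small error, so it eventually beats KL-LUCB$(\alpha)$ on every instance. On the instance $B_1$ of KK with $m=3$, the four relevant means are $0.45,0.425,0.4,0.375$, and $\rho\approx1.15$. The third term of (1) describes two arms hidden on opposite sides. It is the smallest term for $p=(0.99,0.6,0.4,0.01)$ and $m=2$.

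**Consequences for the stopping time.** Since $\rho_{\rm tie}>1$, $\mathbb E[\tau]$ is finite on every instance when $\alpha\ge1$. For $\alpha<1$ and small $\delta$, it is infinite when $p_{m+1}=p_{m+2}$ lies slightly below $p_m$, and in the mirror situation. With $\alpha=1.1$, the value in KK's experiments, the exponent is about $1.49$ on $p=(0.5,0.4,0.4)$ with $m=1$. There $\tau$ has infinite variance, for zero tolerance and small $\delta$.

**Exceptional budgets.** A rarely drawn arm is revisited at nearly deterministic times, and may then jump briefly across the boundary. Appendix C uses this to show that the exceptional set is needed.

**Proposition 1.** *For every $\alpha>0$, there is an instance with $K=3$ and $m=1$ on which the upper bound of Theorem 1 fails along a sequence of budgets.*

### 4.3. Proof of Theorems 1 and 2

A *configuration* is a triple $(J,u,l)$ with $|J|=m$, $u\notin J$, $l\in J$ and $p_u\le p_l$. It is *wrong* if $J\ne\mathcal S^*$, and *tied* if $p_u=p_l$. Its *hidden* arms are those of
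$$D^-=\{a\notin J:p_a>p_u\},\qquad D^+=\{a\in J:p_a<p_l\}.$$
Its *cost* is $\sum_{D^-}\rho^-(p_a,p_u)+\sum_{D^+}\rho^+(p_a,p_l)$.

**Lemma 3.** *The least cost of a wrong configuration is $\rho(p)$. The least cost of a tied configuration is $\rho_{\rm tie}(p)$.*

**Proof.** The first two terms of (1) are the costs of $J=\{1,\dots,m-1,m+1\}$ with $(u,l)=(m+2,m+1)$ and $(u,l)=(m,m-1)$. The third is the cost of exchanging $m-1$ for $m+2$ in $\mathcal S^*$, with $(u,l)=(m+1,m)$.

Conversely, a wrong configuration has a good arm $a\notin J$ and a bad arm $a'\in J$.

- If arm $m+2$ exists and $p_u\le p_{m+2}$, then $a$ alone costs at least the first term.
- If arm $m-1$ exists and $p_l\ge p_{m-1}$, then $a'$ alone costs at least the second.
- Otherwise $(u,l)=(m+1,m)$. Then $a\le m-1$ and $a'\ge m+2$, and together they cost at least the third.

Now take a tied configuration with common mean $y\le p_{m+1}$. Since $l\in J$, at most $m-1$ arms with mean above $y$ belong to $J$. The cheapest choice is $J=\{1,\dots,m-1,l\}$, which gives (2). The case $y\ge p_m$ is the mirror image. ∎

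**Lower bounds.** Fix a configuration. By the law of the iterated logarithm, almost surely $s\,d(\hat p_{a,s},p_a)=o(\log s)$. Hence there is $t_1$ such that, for each arm $a$, the event
$$s\,d(\hat p_{a,s},p_a)<\beta(\max(s,t_1))\quad\text{for all }s\ge1\tag{6}$$
has probability greater than $\max(p_a,1-p_a)$. For the rate (4) with $\delta$ small, we may take $t_1=1$. On (6), $L_a(t)<p_a<U_a(t)$ for all $t\ge t_1$.

Let $s^-=\lceil\beta(T)/|\log(1-p_u)|\rceil$ and $s^+=\lceil\beta(T)/|\log p_l|\rceil$, with $T$ so large that both exceed $t_1$. Let $F$ be the event that:

- each arm of $D^-$ begins with $s^-$ zeros;
- each arm of $D^+$ begins with $s^+$ ones;
- each other arm satisfies (6), and its first reward is 1 if it is in $J$ and 0 otherwise.

By independence, $\mathbb P(F)\ge c\exp(-\beta(T)\cdot\text{cost})$, where $c>0$ does not depend on $T$.

We show by induction that on $F$, up to round $T$, the arms of $D^\pm$ have at most $s^\pm$ samples. This is clear up to round $t_1$. Suppose it holds at a round $t\in[t_1,T]$. All arms of $J$ have positive empirical mean, and all other arms have empirical mean below 1. Therefore
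$$D^-\cap J(t)=\emptyset,\qquad D^+\subset J(t).\tag{7}$$
The set $(J\setminus D^+)\cup\{u\}$ consists of $m-|D^+|+1$ non-hidden arms with means at least $p_u$. By (7), one of them is outside $J(t)$. This and its mirror image give
$$U_{u_t}(t)>p_u,\qquad L_{l_t}(t)<p_l.\tag{8}$$
An arm of $D^-$ with $s^-$ samples has upper bound $1-e^{-\beta(t)/s^-}\le p_u$, so it is not drawn. The same holds for an arm of $D^+$ with $s^+$ samples. This completes the induction.

If the configuration is wrong, take a good $a\notin J$ and a bad $a'\in J$. One of them is hidden, since otherwise $p_a\le p_u\le p_l\le p_{a'}$. So (7) gives $J(T)\ne\mathcal S^*$. If the configuration is tied and $t_1=1$, then (8) gives $\tau>T$. Both lower bounds now follow from Lemma 3.

**Upper bounds: a common step.** Fix $A>\alpha+1$, and let $\eta=T^{-1/5}$ and $I_T=[T-2K\sqrt T,T]$. For large $T$ we have $w(\sqrt T)\le\eta$, and $I_T$ contains a $\sqrt T$-settled round $t_0$. Write $(J,u,l)=(J(t_0),u_{t_0},l_{t_0})$.

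On $\Omega_T$, the inequality $\hat p_u(t_0)\le\hat p_l(t_0)$ gives $\varphi_u\le\varphi_l+2\eta$. For large $T$ this forces $p_u\le p_l$, so $(J,u,l)$ is a configuration. By the choice of $u$ and $l$,
$$\varphi(U_a(t_0))\le\varphi_u+\eta\quad(a\notin J),\qquad \varphi(L_a(t_0))\ge\varphi_l-\eta\quad(a\in J).\tag{9}$$
Apply Lemma 1(i), or its mirror image, to each hidden arm, with $b=\beta(T/2)$ and $c=p_a$. These events depend on the reward sequences of different arms, so they are independent. Thus a given configuration occurs at $t_0$, together with $\Omega_T$, with probability at most
$$T^{-\alpha\cdot\text{cost}+o(1)}.\tag{10}$$

**End of the proof of Theorem 2.** If $\tau>T$, then $U_u(t_0)>L_l(t_0)$. On $\Omega_T$ and for large $T$, this forces $p_u=p_l$. Sum (10) over the tied configurations, add $2KT^{1-A}$, and recall that $A$ is arbitrarily large. ∎

**End of the proof of Theorem 1.** Take $A=\alpha\rho(p)+2$. Wrong configurations are covered by (10). It remains to show that $J(t_0)=\mathcal S^*$ implies $J(T)=\mathcal S^*$ on $\Omega_T$, for almost all $T$.

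Choose $s_0=O(\log T)$ with $w(s_0)<(\varphi_m-\varphi_{m+1})/3$. Call $T$ *exceptional* if a confidence bound computed from some $s\le s_0$ samples, some empirical mean $z\in\{0,\frac1s,\dots,1\}$ and some real $t\in I_T$ is within $\varphi$-distance $\eta$ of some $p_a$.

Such a bound $y$ satisfies $s\,d(z,y)=\alpha\log t$, and $d(z,\cdot)$ is Lipschitz near $p_a$, uniformly in $z$. So an exceptional $T\in[X,2X]$ satisfies
$$|\alpha\log T-s\,d(z,p_a)|=O(X^{-1/5}\log X).$$
There are $O(\log^2X)$ triples $(s,z,a)$. Hence $[X,2X]$ contains $O(X^{4/5}\log^3X)$ exceptional values, and these have density zero.

Let $T$ be non-exceptional, and suppose that $\Omega_T$ holds and $J(t_0)=\mathcal S^*$. Call an arm *light* if it has at most $s_0$ samples at $t_0$. Consider a light bad arm $a$. By (9) and continuity in $t$, as long as it is not drawn it satisfies
$$\varphi(U_a(t))<\varphi_u-\eta\le\varphi(U_u(t)),\qquad t_0\le t\le T.$$
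In particular, its empirical mean is below $p_{m+1}$. The other bad arms have $\varphi(\hat p_a(t))\le\varphi_{m+1}+w(s_0)$. The mirror statements hold for good arms. By induction on $t\in[t_0,T]$, we get $J(t)=\mathcal S^*$ and no light arm is drawn. ∎

## 5. Random instances

### 5.1. Optimal constants and discussion

Throughout this section, $f$ is positive and continuous on $[0,1]^K$.

**Theorem 3.** *Every algorithm, even a randomized one that knows $n$ and $f$, satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\bar e_n\ge\sqrt{2/\pi}\,M_1,\qquad\liminf_{n\to\infty}n\,\bar r_n\ge M_2.$$
*Both inequalities are strict if $\limsup_n\frac1n\log e_n(p)<0$ for every instance $p$, including those with ties away from the boundary.*

**Theorem 4.** *KL-LUCB$(\alpha)$ satisfies*
$$\lim_{n\to\infty}\sqrt n\,\bar e_n=\begin{cases}\sqrt{2/\pi}\,M_1&\text{if }\alpha\ge1/2,\\ \infty&\text{if }\alpha<1/2,\end{cases}\qquad\lim_{n\to\infty}n\,\bar r_n=\begin{cases}M_2&\text{if }\alpha\ge1,\\ \infty&\text{if }\alpha<1.\end{cases}$$

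Theorem 4 is proved in Appendix B. The average risk comes from instances with $p_m-p_{m+1}$ of order $n^{-1/2}$, where nearly the whole budget should go to those two arms. An exponential guarantee, however small its exponent, forces a constant fraction of the budget onto a third arm.

The next result, proved in Appendix D, quantifies the loss for the two competitors. KL-LUCB-E needs a separate argument because it is given $H^*$.

**Proposition 2.** *For SAR, the two lower bounds of Theorem 3 can be multiplied by $\sqrt{\lambda_K}$ and $\lambda_K$ respectively. For KL-LUCB-E with any $b\le n/(2H^*)$, $\liminf_n\sqrt n\,\bar r_n>0$.*

In average simple regret, the heuristic therefore beats SAR by a factor of order at least $\log K$, and KL-LUCB-E by a factor of order at least $\sqrt n$. These are asymptotic statements about averages. They agree with KK's experiment but do not predict its values at $n=4000$.

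### 5.2. Proof of Theorem 3

For $q\in\mathcal T$ with tied arms $i<j$, let $q^h$ be obtained by adding $h/2$ to $q_i$ and subtracting $h/2$ from $q_j$. Restrict to those $h\ne0$ for which $i$ and $j$ keep the ranks $m$ and $m+1$, in either order, and no tie is created. Then $(q,h)\mapsto q^h$ parametrizes the vectors with distinct coordinates, with unit Jacobian.

Fix $q$ and $h>0$, and put $\theta=h/(2\sigma(q))$. Let $e^\pm_n$ be the error probability on $q^{\pm h/\sqrt n}$, and $S_\pm$ the correct answers. With $\Phi$ the standard normal distribution function, we prove
$$\liminf_n(e_n^++e_n^-)\ge2\Phi(-\theta),\tag{11}$$
with strict inequality under the additional hypothesis.

This suffices. An error on these instances costs at least $h/\sqrt n$, and
$$\int_0^\infty\Phi\Big(-\frac h{2\sigma}\Big)dh=\sqrt{2/\pi}\,\sigma,\qquad\int_0^\infty h\,\Phi\Big(-\frac h{2\sigma}\Big)dh=\sigma^2.$$
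The theorem then follows from Fatou's lemma and the continuity and positivity of $f$.

**Proof of (11).** We use Le Cam's two-point method. After the algorithm has answered, draw arm $i$ until $i$ and $j$ have $n$ samples in total. For a reward $X$, let $\xi=(X-x)/\sigma$ if it comes from $i$, let $\xi=-(X-x)/\sigma$ if it comes from $j$, and let $\xi=0$ otherwise.

Under $\mathbb P_q$, these are bounded martingale differences whose conditional variances sum to exactly $n$. By the martingale central limit theorem (Hall and Heyde, 1980), $W=n^{-1/2}\sum\xi$ converges in law to a standard normal variable $Z$. Also $n^{-1}\sum\xi^2\to1$ in probability. The likelihood ratios of $q^{\pm h/\sqrt n}$ to $q$ are therefore
$$\Lambda^\pm=\prod\big(1\pm\theta\xi/\sqrt n\big)=\exp\big(\pm\theta W-\theta^2/2+o_{\mathbb P}(1)\big).$$
We have
$$e_n^++e_n^-=\mathbb E_q\big[\Lambda^+\mathbb 1_{\mathcal S_n\ne S_+}+\Lambda^-\mathbb 1_{\mathcal S_n\ne S_-}\big]\ge\mathbb E_q\big[\min(\Lambda^+,\Lambda^-)\big].\tag{12}$$
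The lower limit of the right side is at least $\mathbb E\,e^{-\theta|Z|-\theta^2/2}=2\Phi(-\theta)$.

**Strictness.** Let
$$G=\{\mathcal S_n\ne S_+,\ W\ge\tfrac12\}\cup\{\mathcal S_n\ne S_-,\ W\le-\tfrac12\}.$$
On $G$, apart from an event of vanishing probability, the first integrand in (12) exceeds the second by a positive constant. So it is enough to show that $\liminf_n\mathbb P_q(G)>0$.

Construct $q'$ by changing one arm $a$ of $q$. If $m\le K-2$, raise the arm of rank $m+2$ above $x$. Otherwise lower the arm of rank $m-1$ below $x$. Then $q'$ is an instance, and its answer $S_0$ differs from both $S_+$ and $S_-$. By hypothesis, $\mathbb P_{q'}(\mathcal S_n\ne S_0)\le e^{-cn}$ for some $c>0$ and all large $n$. For each large $n$, there are two cases.

*Case 1: $\mathbb P_q(\mathcal S_n=S_0)\ge1/2$.* Then $\mathbb P_q(G)\ge\frac12-\mathbb P_q(|W|<\frac12)>0.1$.

*Case 2: $\mathbb P_q(\mathcal S_n=S_0)<1/2$.* Let $N_a$ be the number of draws of $a$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives
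$$\mathbb E_q[N_a]\,d(q_a,q'_a)\ge d\big(\mathbb P_q(\mathcal S_n\ne S_0),\mathbb P_{q'}(\mathcal S_n\ne S_0)\big)\ge cn/2-\log2.$$
Since $N_a\le n$, there is $c'>0$ with $\mathbb P_q(N_a\ge c'n)\ge c'$.

Let $W'$ be the part of $W$ that comes from the algorithm's own draws, so that $\mathbb E_q[W'^2]\le1$. With $R=\sqrt{2/c'}$, the event $\{N_a\ge c'n,\ |W'|\le R\}$ has probability at least $c'/2$.

On this event, at least $c'n$ fresh draws are added after the answer. By the central limit theorem, each of the events $W-W'\ge R+\frac12$ and $W-W'\le-R-\frac12$ has conditional probability at least some $c''>0$. As $\mathcal S_n$ differs from at least one of $S_\pm$, we get $\mathbb P_q(G)\ge c'c''/2$. ∎

## 6. Conclusion

With logarithmic exploration, the error of KL-LUCB on a fixed instance is polynomial. For almost all budgets, its exponent depends only on the four arms nearest the boundary. On random instances the same algorithm is asymptotically optimal, and no algorithm with exponentially small error on all instances can be. Our results keep $K$ fixed and the tolerance at zero. It remains open whether the rate $\log t$ stays optimal when $K$ grows so fast that many arms lie within $n^{-1/2}$ of the boundary.

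## Appendix A. Proof of Lemma 1

Write $\varrho=\rho^-(c,y)$. The function $v\mapsto-\log(1-\sin^2v)$ is convex and vanishes at 0. Hence $\varrho\ge\varphi(c)/\varphi(y)\ge1+2g/\pi$.

The function $x\mapsto d(x,c)-\varrho\,d(x,y)$ is concave, vanishes at 0 and is positive at $y$. It is therefore nonnegative on $[0,y]$. By (3), $U^b_{a,s}\le y$ implies that $x=\hat p_{a,s}$ satisfies $x\le y$ and $s\,d(x,c)\ge B$.

Let $\varepsilon=1/(4\sqrt B)$. Consider the grid of points $z>0$ with $\varphi(z)=\varphi(c)-g(1+\varepsilon)^i$, for integers $i\ge0$. It has at most $1+8\sqrt B\log(2/g)$ points. Take the smallest grid point $z\ge x$, and set $v=\varphi(z)$ and $\zeta=v-\varphi(x)$. Then
$$\zeta\le\varepsilon(\varphi(c)-v)\le\cos v,$$
and so
$$z-x=\int_{v-\zeta}^v2\sin t\cos t\,dt\le2\zeta\sin v\,(\cos v+\zeta)\le4\zeta\sqrt{z(1-z)}.$$
Using (5),
$$d(x,z)\le\frac{(z-x)^2}{z(1-z)}\le16\zeta^2\le\frac{d(x,c)}B.$$
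It follows that $s\,[d(x,c)-d(x,z)]\ge B-1$.

The left side is the log-likelihood ratio of mean $z$ to mean $c$ after $s$ samples. If $p_a=c$, Ville's maximal inequality shows that it ever reaches $B-1$ with probability at most $e^{1-B}$. A union bound over the grid proves (i) for $p_a=c$. The event in (i) is decreasing in the rewards, so a monotone coupling extends the bound to $p_a>c$.

This also gives (ii) for $p_a\ge c$. For $p_a<c$, stop at the first $s'$ that completes a crossing. There $\hat p_{a,s'}\ge c$, so the likelihood ratio of mean $p_a$ to mean $c$ is at most 1. A crossing is thus no more likely under $p_a$ than under $c$. ∎

## Appendix B. Proof of Theorem 4

**Below the thresholds.** The function $\rho$ is continuous, and is close to 1 when all means are close to $1/2$. If $\alpha<1/2$, Theorem 1 gives $\sqrt n\,e_n(p)\to\infty$ on an open set of instances. If $\alpha<1$, it gives $n\,r_n(p)\ge n(p_m-p_{m+1})e_n(p)\to\infty$ on an open set. Fatou's lemma yields the two infinite limits.

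**Setup.** By Theorem 3, only upper bounds remain. Let
$$A=\alpha+3,\quad b=\beta(T/2),\quad\nu=\frac T{4K},\quad w=w(\nu)=O\Big(\sqrt{\tfrac{\log T}T}\Big),\quad\gamma=T^{-2/7}.$$
Let $t_0\in[T/2,T]$ be a $\nu$-settled round, and write $u=u_{t_0}$ and $l=l_{t_0}$.

The prior has a bounded density in the coordinates $\varphi_a$, because $dp_a=\sin(2\varphi_a)\,d\varphi_a$. So does the gap $g=\varphi_m-\varphi_{m+1}$. Losses are bounded by $K$. We may therefore discard events whose probability, averaged over the prior, is $o(T^{-\alpha})+o(1/T)$. In particular we work on $\Omega_T$. The estimates in Steps 1–3 are uniform in $p$.

**Step 1: wide gaps, $g>3w$.** Define $y<c<y'$ by
$$\varphi(y)=\varphi_{m+1}+g/3,\qquad\varphi(c)=\varphi_{m+1}+g/2,\qquad\varphi(y')=\varphi_m-g/3.$$
Exclude the following events at level $b$:

- a good arm ever has its upper bound at most $y$, or crosses from $y'$ to $c$;
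- a bad arm ever has its lower bound at least $y'$, or crosses from $y$ to $c$.

If $u$ is bad, all arms outside $J(t_0)$ have upper bound at most $y$, so $J(t_0)=\mathcal S^*$. If $l$ is good, the mirror argument gives the same conclusion. One of these cases holds, since $\varphi_u\le\varphi_l+2w$. Hence $J(t_0)=\mathcal S^*$, and both cases hold. As there is no crossing, at round $T$ the bad arms have empirical means below $c$ and the good arms above $c$. By Lemma 1,
$$e_n(p)\le2K\,\Theta\big(b(1+g/10),\,g/6\big)+2KT^{1-A}.$$
The prior average of the first term is at most a constant times
$$\sqrt b\,e^{-b}\int_0^{\pi/2}\log(12/g)\,e^{-bg/10}dg=O\Big(e^{-b}\,\frac{\log b}{\sqrt b}\Big)=o(T^{-\alpha}).$$

**Step 2: locating the drawn arms.** Let $\omega>0$. Suppose that at some round $t$ every arm satisfies
$$\varphi(U_a(t))\ge\varphi_a-\omega,\qquad\varphi(L_a(t))\le\varphi_a+\omega,\tag{13}$$
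and that both drawn arms have $w(N_a(t))\le\omega$.

One of the arms $1,\dots,m+1$ lies outside $J(t)$, so $\varphi_{u_t}\ge\varphi_{m+1}-2\omega$. Likewise $\varphi_{l_t}\le\varphi_m+2\omega$. Also $\varphi_{u_t}\le\varphi_{l_t}+2\omega$. Therefore
$$\varphi_{u_t},\ \varphi_{l_t}\in[\varphi_{m+1}-4\omega,\ \varphi_m+4\omega].\tag{14}$$

**Step 3: narrow gaps, $g\le3w$.** These instances have prior mass $O(w)$, so on them we may discard events of probability $T^{-\alpha+o(1)}$. We also discard those with $\varphi_m$ within $T^{-1/5}$ of $0$ or $\pi/2$. There the density is $O(T^{-2/5})$, so their mass is $O(wT^{-3/5})=o(1/T)$.

By Lemma 1(i), we may assume (13) at $t_0$ with $\omega=w$. Define $y_k$ by $\varphi(y_k)=\varphi_m+kw$. By (14), $\varphi_u$ and $\varphi_l$ are within $7w$ of $\varphi_m$. Hence
$$U_a(t_0)\le y_8\quad(a\notin J(t_0)),\qquad L_a(t_0)\ge y_{-8}\quad(a\in J(t_0)).$$

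Call an arm *far* if $|\varphi_a-\varphi_m|\ge\gamma$. The arms $u,l,m,m+1$ are not far. We show that far arms are correctly classified at round $T$, outside discarded events.

Consider a far bad arm $a$; far good arms are the mirror image. By (13), $a\notin J(t_0)$. If $a\in J(T)$, some $a'\in J(t_0)$ has $\hat p_{a'}(T)\le\hat p_a(T)$. If $\hat p_{a'}(T)\le y_{-9}$, then $a'$ crosses from $y_{-8}$ to $y_{-9}$, and Lemma 1 lets us discard this event.

Otherwise $\hat p_a(T)\ge y_{-9}$. On $\Omega_T$, this forces
$$s:=N_a(t_0)\le N_a(T)=O(\gamma^{-2}\log T).$$
Let $\Gamma(y)=\sqrt{d(\hat p_{a,s},y)}$ for $y\ge\hat p_{a,s}$, and $\Gamma(y)=0$ otherwise. Pinsker's inequality gives $\Gamma'(y)\le1/(y(1-y))$, and $dy/(y(1-y))=4\,d\varphi/\sin2\varphi$. Consequently
$$\sqrt s\,\big(\Gamma(y_8)-\Gamma(y_{-10})\big)=O\big(\sqrt s\,w\,T^{1/5}\big)=O\big(T^{-1/70}\log T\big).$$
Since $\sqrt s\,\Gamma(y_8)\ge\sqrt b$, for large $T$ we get $U^{b'}_{a,s}\le y_{-10}$ with $b'=(\sqrt b-1)^2$. So $a$ crosses from $y_{-10}$ to $y_{-9}$ at level $b'$. This also has probability at most $T^{-\alpha+o(1)}$.

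Instances with a third arm that is not far have mass $O(w\gamma)=o(T^{-1/2})$. When their far arms are correctly classified, the regret is at most $2K\gamma$. They therefore contribute $O(w\gamma^2)=o(1/T)$ to $\bar r_n$.

On the remaining instances $\{u,l\}=\{m,m+1\}$, and the only possible error is to exchange these two arms. Let $\Delta=p_m-p_{m+1}$ and
$$Q_n(p)=\mathbb P\big(N_m(T)>\nu,\ N_{m+1}(T)>\nu,\ \hat p_m(T)\le\hat p_{m+1}(T)\big).$$
We have shown that
$$\bar e_n\le\int Q_nf+o(n^{-1/2})\quad(\alpha\ge\tfrac12),\qquad\bar r_n\le\int\Delta\,Q_nf+o(n^{-1})\quad(\alpha\ge1).\tag{15}$$

**Step 4: the main term.** Substitute $p=q^{h/\sqrt n}$, as in Section 5.2. Hoeffding's maximal inequality gives
$$Q_n(p)\le2e^{-\nu\Delta^2/2}\le2e^{-\kappa h^2}$$
for some $\kappa=\kappa(K)>0$.

Now fix $q$ and $h\neq0$. Choose a constant $\omega>0$ such that the untied coordinates of $q$ are at $\varphi$-distance more than $10\omega$ from $x$. By Lemma 1(i) at level $\beta(T^{1/3})$, with probability tending to 1, (13) holds at all rounds $t\ge T^{1/3}$. By (14), each such round up to $T$ that is $T^{1/3}$-settled draws the arms $m$ and $m+1$.

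Both arms thus have $T-O(T^{1/3})$ samples. Their empirical means differ from $\hat p_{m,T}$ and $\hat p_{m+1,T}$ by $O(T^{-2/3})$. Since $T\sim n/2$, the central limit theorem gives
$$Q_n\big(q^{h/\sqrt n}\big)\to\Phi\Big(-\frac{|h|}{2\sigma(q)}\Big).$$
Dominated convergence in (15), with the two integrals computed in Section 5.2, completes the proof. ∎

## Appendix C. Proof of Proposition 1

Take $p=(\frac34,\frac12,\varepsilon)$ with $\varepsilon<\frac12$, so that $\rho=\log4/|\log(1-\varepsilon)|$. For an integer $s\ge 1$, consider the event that:

- arms 1 and 2 have empirical means above $1/4$ at all sample sizes;
- arm 1 has empirical mean below $0.9$ at all sample sizes from 2 on;
- arm 3 begins with $s$ zeros followed by $9s$ ones.

The first two conditions have positive probability: fix a long admissible prefix whose mean is the true mean, and apply the strong law to the remaining rewards. So the event has probability at least $c\,\varepsilon^{10s}$, with $c>0$ independent of $s$.

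On this event, arms 1 and 2 are both drawn in round 1. Arm 3 cannot receive its $(s+1)$-th sample until $1-e^{-\beta(t)/s}>1/4$, that is, until $t>t_s:=(4/3)^{s/\alpha}$.

Almost surely, arm 3 is drawn infinitely often. Otherwise it would eventually stay outside $J(t)$ with upper bound tending to 1, while the bounds of the other arms tend to their means. When its count reaches $10s$, its empirical mean is $0.9$, so $J(t)\ne\{1\}$. Hence
$$\sum_{t>t_s}\mathbb P(J(t)\ne\mathcal S^*)\ge c\,\varepsilon^{10s}.$$

Take $\varepsilon$ so small that $\alpha\rho>1$. If the upper bound of Theorem 1 held for all budgets, the left side would be at most $t_s^{1-\alpha\rho+o(1)}$. Letting $s\to\infty$ would give
$$(\rho-1/\alpha)\log(4/3)\le10\log(1/\varepsilon).$$
This is false for small $\varepsilon$, because $\rho\sim(\log4)/\varepsilon$. ∎

## Appendix D. Proof of Proposition 2

SAR gives any two arms at most $n/\lambda_K+2$ samples in total. In Section 5.2, complete the pair to $\lfloor n/\lambda_K\rfloor+2$ samples instead of $n$. This replaces $\theta$ by $\theta/\sqrt{\lambda_K}$ in (11), and multiplies the two integrals by $\sqrt{\lambda_K}$ and $\lambda_K$.

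For KL-LUCB-E, consider the instances in $[\frac14,\frac34]^K$ with $p_1-p_K\ge\frac14$ and $\Delta=p_m-p_{m+1}\le1/(2\sqrt n)$. Since $K\ge3$, they have prior mass at least $c/\sqrt n$ for some $c>0$. For $y\in[p_{m+1},p_m]$ we have
$$d^*(p_m,y)\le d(p_{m+1},p_m)\le16\Delta^2/3.$$
Hence $b\le n/(2H^*)\le2/3<\log2$.

Let $J=(\mathcal S^*\setminus\{1\})\cup\{K\}$. With probability at least $16^{-K}$, the first two rewards are ones for every arm of $J$ and zeros for every other arm. At the first stopping test, the upper bounds outside $J$ are then at most $1-e^{-b}<\frac12$, and the lower bounds inside $J$ are at least $e^{-b}>\frac12$. The algorithm stops and returns $J$, whose regret is at least $\frac14$. ∎
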